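# Learning Nonlinear Cyclic Causal Models with Hidden Confounders from Two-Variable Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables must be perturbed at once to learn a nonlinear causal model with both feedback and hidden confounders. For smooth mechanisms that are monotone in their noise, and densities that stay positive up to the boundary, the answer is two. Experiments on at most two variables determine the graph, the mechanisms and the joint noise distribution, and they give a polynomial estimation rate. This holds for any number of variables and needs neither faithfulness nor genericity. With observational data and single-variable experiments alone, the worst-case error decays at best polylogarithmically.

## 1 INTRODUCTION

Perturbation experiments are a main tool for learning how a system works. In gene regulation, markets and networks of software services, they face the same three obstacles: variables influence each other in loops, common causes go unmeasured, and only a few variables can be controlled at a time. A mechanism can be read off by fixing all of its inputs, but such an experiment is rarely feasible. It therefore matters whether small experiments carry the same information.

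Known guarantees are of two kinds. The first restricts the model. For *linear* models with cycles and confounders, Hyttinen et al. (2012) characterize the identifying families of experiments, and all single-variable experiments form such a family. For *acyclic* confounded models, single-variable experiments identify joint effects under additivity assumptions (Saengkyongam and Silva, 2020; Kekić et al., 2025).

The second kind allows nonlinear feedback but uses large experiments. Mokhtarian et al. (2023) show that, in the worst case, recovering a cyclic graph from conditional independences requires intervening on all but one node of its largest strongly connected component. Xu and Zhang (2025) extend this theory to confounders. Dadgostari and Nazemi (2026) recover monotone cyclic mechanisms from interventions on entire parent sets. In each case an experiment may involve $n-1$ of the $n$ variables.

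Closest to our question are Sethuraman and Fekri (2025), who study nonlinear cyclic models with invertible, correlated Gaussian noise. They prove recovery up to interventional Markov equivalence and observe exact recovery from single-variable experiments in simulations. They leave open which intervention targets are needed when cycles and confounders coexist.

We determine the required experiment size for a nonparametric class in which the joint noise distribution is unknown.

1. Experiments on at most two variables identify the entire model, with Lipschitz stability (Theorem 3.3). To our knowledge, this is the first guarantee for nonlinear models with cycles and confounders whose experiment size does not grow with the graph.
2. Single-variable experiments require superpolynomially many samples. Moreover, a design of size two needs about $n^2/4$ pairs to achieve a polynomial rate, so using all pairs is asymptotically optimal within a factor of two (Theorems 3.4 and 4.1).
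3. For Gaussian noise on $\mathbb R^n$, contractive mechanisms and weak confounding, observation and single-variable experiments do identify the model (Theorem 3.5). This proves the empirical finding of Sethuraman and Fekri in that regime.

## 2 NOTATION AND MODEL

Let $n\ge2$, and let $E$ be $[0,1]$ or $[0,\infty)$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm and $-I$ for $[n]\setminus I$. The variables satisfy
$$X_j=f_j(X_{-j},U_j),\qquad j\in[n].$$
The noise $U\in E^n$ has an unknown joint density $\rho$ with marginals $\rho_J$. Dependence among its components represents hidden confounding. The causal graph has an edge $k\to j$ whenever $f_j$ depends on $x_k$, and it may contain cycles.

Each $f_j(x_{-j},\cdot)$ is an increasing bijection of $E$, as is common in quantile and counterfactual modelling (Chernozhukov and Hansen, 2005; Nasr-Esfahany et al., 2023). Let $T_j(x)$ be the noise value with $f_j(x_{-j},T_j(x))=x_j$. A model is then a pair $(T,\rho)$, and
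$$T_j(x)=0\iff x_j=0. \tag{1}$$
We call the model *regular* if:

* **(A1)** For every $I\subseteq[n]$, the map $x\mapsto(x_I,T_{-I}(x))$ is a $C^2$ diffeomorphism of $E^n$.
* **(A2)** The density $\rho$ and its marginals are positive and $C^1$.

Assumption (A1) is a smooth form of unique solvability under interventions (Bongers et al., 2021). For instance, it holds on $[0,\infty)^n$ for $X_j=g_j(X_{-j})U_j$ whenever the $g_j$ are positive and smooth and $\sum_k|x_k\partial_k\log g_j|\le\kappa<1$.

Denote the inverse of the map in (A1) by $Y^I$. Thus $Y^I(z)$ is the equilibrium when $X_I$ is set to $z_I$ and the remaining noise equals $z_{-I}$. By (1), $Y^I_j(z)=0$ exactly when $z_j=0$.

The *experiment* $I$ assigns random values with full support to $X_I$. It reveals the density of $X_{-I}$ under $\mathrm{do}(X_I=x_I)$. By a change of variables (compare Mooij et al., 2011), this density is
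$$q_I(x)=\rho_{-I}(T_{-I}(x))\,\det\big(DT(x)\big)_{-I,-I}. \tag{2}$$
The determinant is positive because it never vanishes and $DT(0)$ is a positive diagonal matrix. The observational density is $q_\emptyset$, and $q_{[n]}=1$.

An increasing reparametrization of $U_j$ changes neither the graph nor any interventional or counterfactual distribution. We remove this freedom by the *normalization*
$$T_j(te_j)=t\qquad(t\in E,\ j\in[n]). \tag{3}$$
For quantitative statements, $\mathcal M(n,\Lambda)$ denotes the normalized regular models on $[0,1]^n$ such that $\|T\|_{C^2}\le\Lambda$, $\|\rho\|_{C^1}\le\Lambda$, and both $\rho$ and all principal minors of $DT$ are at least $1/\Lambda$.

## 3 IDENTIFICATION VIA LIKELIHOOD RATIOS

### 3.1 Adding One Target to an Experiment

For $j\notin I$, consider the observable ratio $r^I_j=q_I/q_{I\cup\{j\}}$. In an unconfounded acyclic model, this is the conditional density of $X_j$ given its parents. With cycles and confounders it can depend on every variable. It nevertheless has a simple meaning along the curves on which only $U_j$ varies.

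Let $F^I_j(z)$ be the conditional distribution function of $U_j$ at $z_j$, given $U_k=z_k$ for all $k\notin I\cup\{j\}$. Below, $\int_0^{z_j}$ integrates over the $j$th coordinate of $z$ with the others fixed.

**Lemma 3.1 (Ratio identity).** *In a regular model,*
$$r^I_j(Y^I)\,\partial_jY^I_j=\partial_jF^I_j,\qquad\text{and hence}\qquad F^I_j(z)=\int_0^{z_j}r^I_j(Y^I)\,\partial_jY^I_j. \tag{4}$$

*Proof.* Put $J=I\cup\{j\}$. The Jacobian of $Y^I_{-I}$ with respect to $z_{-I}$ is the inverse of $(DT)_{-I,-I}$. By Cramer's rule,
$$\partial_jY^I_j=\frac{\det(DT)_{-J,-J}}{\det(DT)_{-I,-I}}.$$
Multiplying by $r_j^I$ and using (2) leaves $\rho_{-I}(z_{-I})/\rho_{-J}(z_{-J})=\partial_jF_j^I(z)$. ∎

If the $F_j^I$ are known, (4) prescribes one partial derivative of each unknown $Y^I_j$. Systems of this form go back to Darboux (1910). We need a comparison estimate in both directions, which we prove with the exponential weight of Bielecki (1956).

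Consider two regular models, the second marked by primes. Fix $I\subsetneq A\subseteq[n]$, $c\in E^I$ and $b\in E$, and let
$$Q=\{z:\ z_I=c,\ \ 0\le z_j\le b\text{ for }j\in A\setminus I,\ \ z_{-A}=0\}.$$
With maxima over $j\in A\setminus I$, define
$$\Delta_Y=\sup_Q|Y^I-Y'^I|,\qquad \Delta_F=\max_j\sup_Q|F^I_j-F'^I_j|,\qquad \Delta_r=\max_j\|r^I_j-r'^I_j\|.$$

**Lemma 3.2 (Comparison).** *There is a finite $C$ such that*
$$\Delta_F\le C(\Delta_Y+\Delta_r)\qquad\text{and}\qquad\Delta_Y\le C(\Delta_F+\Delta_r).$$
*For models in $\mathcal M(n,\Lambda)$, $C$ depends only on $n$ and $\Lambda$.*

*Proof.* Drop the superscript $I$ and set $\eta=Y-Y'$. On $Q$, the components of $\eta$ outside $A\setminus I$ vanish, and $\eta_j=0$ when $z_j=0$. Subtracting the two versions of (4) and integrating by parts gives
$$F_j-F_j'=r_j(Y)\eta_j-\int_0^{z_j}\eta_j\,\partial_j[r_j(Y)]+\int_0^{z_j}\big(r_j(Y)-r_j'(Y')\big)\,\partial_jY_j'.$$
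The sets $Y(Q)$ and $Y'(Q)$ lie in a compact box, on which $r_j$ is Lipschitz and bounded away from zero. The derivatives of $Y$ and $Y'$ are bounded on $Q$. Hence
$$|F_j-F_j'-r_j(Y)\eta_j|\le K_0\Delta_r+K_0\int_0^{z_j}|\eta|$$
for some $K_0$. This proves the first inequality. It also gives, for some $K$,
$$|\eta(z)|\le K(\Delta_F+\Delta_r)+K\max_j\int_0^{z_j}|\eta|.$$
Let $\sigma(z)=\sum_{j\in A\setminus I}z_j$ and $m=\max_Qe^{-2K\sigma}|\eta|$. Each integral is at most $me^{2K\sigma(z)}/(2K)$. Therefore $m\le K(\Delta_F+\Delta_r)+m/2$, and
$$\Delta_Y\le2Ke^{2Knb}(\Delta_F+\Delta_r).$$
On $\mathcal M(n,\Lambda)$, all bounds used are uniform by (2) and Cramer's rule. ∎

### 3.2 Cyclic Model with Unknown Confounding

Lemma 3.2 recovers the equilibria from the conditional noise distributions $F^I_j$. Under hidden confounding these are unknown functions of many variables. However, they describe the noise alone, so **they do not depend on the intervention value** $z_I$. In addition, by (1), setting $X_i=0$ has the same effect as the noise value $U_i=0$.

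> The mechanisms on the face $x_i=0$ reveal the conditional noise distributions in experiment $\{i\}$. These distributions then determine the other mechanisms at every value of $x_i$.

Starting from the coordinate axes, we can therefore add one dimension at a time.

**Theorem 3.3 (Two targets suffice).** *Consider two normalized regular models.*

1. *If $q_I=q'_I$ whenever $|I|\in\{1,2\}$, then $T=T'$. If also $q_\emptyset=q'_\emptyset$, then $\rho=\rho'$.*
2. *If both models lie in $\mathcal M(n,\Lambda)$, then*
$$\|T-T'\|\le C(n,\Lambda)\max_{|I|\in\{1,2\}}\|q_I-q'_I\|.$$

*Proof.* We begin with the second claim. Denote the maximum by $\delta$, and let $C$ denote constants depending only on $n$ and $\Lambda$. The densities (2) are uniformly bounded above and below, so $\|r^{\{i\}}_j-r'^{\{i\}}_j\|\le C\delta$ for all $i\ne j$.

Let $E_A=\{x:x_{-A}=0\}$. By (1), the maps $T$ and $Y^I$ are bijections of each face $E_A$. We show by induction on $|A|$ that $|T-T'|\le C\delta$ on $E_A$. For $|A|\le1$ this follows from (1) and (3).

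Let $|A|\ge2$ and $i\in A$. We apply Lemma 3.2 with $I=\{i\}$ and $b=1$, writing $Y=Y^{\{i\}}$.

*Step 1: the value $c=0$.* Here $Q=E_{A\setminus\{i\}}$, and on this face $Y=T^{-1}$ and $Y'=T'^{-1}$. For $z\in Q$, the point $x'=Y'(z)$ lies in $Q$. The induction hypothesis gives
$$|Y(z)-Y'(z)|=|T^{-1}(T'(x'))-T^{-1}(T(x'))|\le C\delta.$$
The first inequality of Lemma 3.2 now yields $\Delta_F\le C\delta$.

*Step 2: every value $c$.* The functions $F_j^{\{i\}}$ and $F_j'^{\{i\}}$ do not depend on $z_i$, so the same bound on $\Delta_F$ holds for all $c$. The second inequality of Lemma 3.2 gives $|Y-Y'|\le C\delta$ on all of $E_A$.

*Step 3: inversion.* For $x\in E_A$, put $z=(x_i,T_{-i}(x))\in E_A$. Then $Y(z)=x$ and $T'_{-i}(Y'(z))=T_{-i}(x)$. Hence
$$|T'_{-i}(x)-T_{-i}(x)|=|T'_{-i}(Y(z))-T'_{-i}(Y'(z))|\le C\delta.$$
This controls every component except the $i$th. Repeating the argument with a second element of $A$ controls that component too. The case $A=[n]$ is the second claim.

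For the first claim, run the same induction with $\delta=0$ and arbitrary $b\in E$. All the estimates become equalities, so uniform constants are not needed. Once $T=T'$, equation (2) with $I=\emptyset$ gives $\rho=\rho'$. ∎

Since $(T,\rho)$ is the whole model, the theorem identifies every edge, every joint intervention and every counterfactual. It does not conflict with the lower bound of Mokhtarian et al. (2023), which concerns the information in conditional independences.

**Example.** For $n=2$, the function $H(x_1,x_2)=\int_0^{x_2}q_{\{1\}}(x_1,t)\,dt$ equals $F(T_2(x))$, where $F$ is the distribution function of $U_2$. Step 1 reads off $F=H(0,\cdot)$, and the remaining steps give $T_2=F^{-1}\circ H$. For larger $n$, the paths of integration are themselves unknown, and Lemma 3.2 determines them together with the mechanisms.

### 3.3 One Target Is Not Enough

Without pair experiments, even weak confounding can hide a change of mechanism. To see how, take three variables near the origin and let
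$$T^0(x)=(x_1,\ x_2,\ x_3+x_1^2-x_2^2).$$
If the bivariate noise marginals are uniform, then $q_{\{i\}}$ is the minor $m_i(T)=\det(DT)_{-i,-i}$. These minors are quadratic in $T$. For every vector field $w$ we thus have the exact identity
$$m_i(T^0+w)-m_i(T^0-w)=2L_iw, \tag{5}$$
where
$$\begin{aligned}
L_1w&=\partial_2w_2+\partial_3w_3+2x_2\,\partial_3w_2,\\
L_2w&=\partial_1w_1+\partial_3w_3-2x_1\,\partial_3w_1,\\
L_3w&=\partial_1w_1+\partial_2w_2.
\end{aligned}$$
Put $a=x_3+x_1^2$ and $b=x_3-x_2^2$. For a smooth function $h(a,b)$, define
$$w=\big(x_2h_a,\ -x_1h_b,\ x_1x_2(h_a+h_b)\big). \tag{6}$$
Then $\partial_1w_1=2x_1x_2h_{aa}$ and $\partial_2w_2=2x_1x_2h_{bb}$, while $\partial_3$ acts on $h$ as $\partial_a+\partial_b$. Substituting gives
$$2L_1w=2L_2w=L_3w=2x_1x_2(h_{aa}+h_{bb}). \tag{7}$$
So every harmonic $h$ yields two maps with identical minors. Appendix A.1 localizes this construction at an exponentially small cost and chooses the noise so that the observational densities agree exactly.

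**Theorem 3.4 (Exponential instability).** *There are absolute constants $\Lambda_0,c_0>0$ with the following property. For every $n\ge3$, every three-element set $K\subseteq[n]$ and all large $\lambda$, there are models $(T^\pm,\rho^\pm)\in\mathcal M(n,\Lambda_0)$ with*
$$\|T^+-T^-\|\ge c_0\lambda^{-7/2},\qquad\text{but}\qquad\|q_I^+-q_I^-\|\le e^{-c_0\lambda}\ \text{ whenever }|I\cap K|\le1.$$

Both models have uniform noise marginals. Hence $T_j^\pm(x)$ is the distribution function of $X_j$ under $\mathrm{do}(X_{-j}=x_{-j})$, and the two models disagree about an actual causal effect.

### 3.4 Gaussian Confounding

Section 3.2 starts from a boundary, and Section 3.3 exploits a nonparametric noise distribution. Gaussian models have neither feature. For them, extreme noise values can take the place of the boundary.

Fix $0\le\kappa<1$ and $\alpha\ge1$. Let $\mathcal G(\kappa,\alpha)$ consist of the models on $\mathbb R^n$ with $U\sim N(0,\Theta^{-1})$, scaled so that $\Theta_{jj}=1$, whose mechanisms are $C^2$ with bounded second derivatives and satisfy
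$$\frac1\alpha\le\partial_uf_j\le\alpha,\qquad\sum_{k\ne j}|\partial_kf_j|\le\kappa,\qquad\sum_{k\ne j}|\Theta_{jk}|\le\theta_0:=\frac{(1-\kappa)^3}{640\alpha^4}.$$
The noise need not be additive, $\Theta$ is unknown, and $\theta_0$ does not depend on $n$.

**Theorem 3.5 (Weak Gaussian confounding).** *Two models in $\mathcal G(\kappa,\alpha)$ with the same $q_I$ for all $|I|\le1$ have the same mechanisms and the same $\Theta$.*

The proof is in Appendix A.2.

## 4 ESTIMATION WITH FINITE-SAMPLE GUARANTEES

The proof of Theorem 3.3 is constructive. On the cube, it gives the following population-level procedure.

**Algorithm 1 (Reconstruction by faces).** Initialize $T$ on the axes by (3). For each $A$ with $|A|\ge2$, in order of size, and for two choices of $i\in A$:

1. On $E_{A\setminus\{i\}}$, set $Y=T^{-1}$ and compute $p_j=r_j^{\{i\}}(Y)\,\partial_jY_j$ for $j\in A\setminus\{i\}$. Extend $p_j$ to $E_A$, constant in $z_i$.
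2. On $E_A$, solve $Y_j=\int_0^{z_j}p_j/r_j^{\{i\}}(Y)$ for $j\in A\setminus\{i\}$, with $Y_i=z_i$ and $Y_{-A}=0$.
3. Set $T_{-i}(Y(z))=z_{-i}$.

Step 2 can be solved by fixed-point iteration. If $r_j^{\{i\}}$ is extended outside the cube by projection, the iteration is a contraction in an exponentially weighted norm, as in Lemma 3.2.

For sampled data, the stability bound and its failure for single targets give the following separation.

**Theorem 4.1 (Sample complexity).**

1. *Suppose each experiment with $|I|\in\{1,2\}$ provides $N$ samples with uniform intervention values. There is an estimator such that, for every model in $\mathcal M(n,\Lambda)$, with probability at least $1-1/N$,*
$$\|\hat T-T\|\le C(n,\Lambda)\Big(\frac{\log N}{N}\Big)^{1/(n+2)}.$$
2. *Suppose some three-element set meets every permitted experiment in at most one element. Consider any procedure that draws $N$ samples, choosing permitted experiments and intervention values adaptively. For large $N$, there is a model in $\mathcal M(n,\Lambda_0)$ on which, with probability at least $1/4$,*
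$$\|\hat T-T\|\ge c_1(\log N)^{-7/2},$$
*where $c_1>0$ is an absolute constant.*
3. *A family of experiments of size at most two that admits a polynomial rate on $\mathcal M(n,\Lambda_0)$ contains at least $\lfloor(n-1)^2/4\rfloor$ pairs.*

*Proof.* (1) With uniform intervention values, the samples of experiment $I$ have joint density $q_I$, which is uniformly bounded and Lipschitz. Let $\hat q_I$ be the histogram with bin width of order $\epsilon=(\log N/N)^{1/(n+2)}$. Its bias is $O(\epsilon)$. By Bernstein's inequality and a union bound over bins and experiments, all stochastic errors are $O(\sqrt{\log N/(N\epsilon^n)})=O(\epsilon)$ with probability at least $1-1/N$.

Choose a model in $\mathcal M(n,\Lambda)$ whose densities minimize the largest supremum distance to the $\hat q_I$, up to an additive $\epsilon$. Its densities are within $O(\epsilon)$ of the true ones, and Theorem 3.3 applies.

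(2) Take the models of Theorem 3.4 with $\lambda=c_0^{-1}\log(2N)$. Coupling the samples one at a time bounds the total variation distance between the two transcripts by $Ne^{-c_0\lambda}=1/2$. By Le Cam's two-point argument (Tsybakov, 2009), on one of the two models the error is at least $\|T^+-T^-\|/2$ with probability at least $1/4$.

(3) By (2), the omitted pairs form a triangle-free graph. By Mantel's theorem, such a graph has at most $\lfloor n^2/4\rfloor$ edges. Finally, $\binom n2-\lfloor n^2/4\rfloor=\lfloor(n-1)^2/4\rfloor$. ∎

## 5 CONCLUSION AND LIMITATIONS

For regular monotone models with feedback and hidden confounding, two is the smallest experiment size that permits learning at a polynomial rate once $n\ge3$. This size does not depend on the in-degrees, the cycle lengths or the pattern of confounding.

The main theorem relies on scalar monotone noise and on regularity at the boundary. Its constants can grow quickly with $n$, and we do not claim that the exponent in Theorem 4.1(1) is optimal. Two questions remain open. Our lower bound rules out polynomial rates from single-variable experiments, but it does not decide whether their exact distributions determine the model. For Gaussian noise on $\mathbb R^n$, our guarantee covers only weak confounding and mechanisms that contract in the maximum norm.

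## References

Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.*

Bongers, S., Forré, P., Peters, J., and Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica*.

Dadgostari, F. and Nazemi, N. (2026). Equilibrium causal digital twins: Validation, transport, and identification limits. arXiv:2607.21667.

Darboux, G. (1910). *Leçons sur les systèmes orthogonaux et les coordonnées curvilignes*. Gauthier-Villars.

Hörmander, L. (1960). Differential equations without solutions. *Mathematische Annalen*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR*.

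Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945.

Mokhtarian, E., Salehkaleybar, S., Ghassami, A., and Kiyavash, N. (2023). A unified experiment design approach for cyclic and acyclic causal models. *JMLR*.

Mooij, J. M., Janzing, D., Heskes, T., and Schölkopf, B. (2011). On causal discovery with cyclic additive noise models. *NIPS*.

Nasr-Esfahany, A., Alizadeh, M., and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.

Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*.

Schkoda, D. and Janzing, D. (2025). Root cause analysis of outliers in unknown cyclic graphs. arXiv:2510.06995.

Sethuraman, M. G. and Fekri, F. (2025). Differentiable cyclic causal discovery under unmeasured confounders. *NeurIPS*.

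Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, H. and Zhang, C. (2025). Design of experiment for discovering directed mixed graph. arXiv:2509.01887.

# Supplementary Material

## A MISSING PROOFS

### A.1 Proof of Theorem 3.4

It suffices to treat $n=3$. Further variables can be added as $X_j=U_j$ with independent uniform noise. Fix a smooth cutoff $\chi$ that equals one on $\{|x|\le1/2\}$ and has compact support in $\{|x|<1\}$. Let $\tau\le1/20$ be a small absolute constant, and put $B=\{|x|<\tau\}$.

**A concentrated solution.** We use a complex phase that peaks at one point, a device familiar from Hörmander's (1960) work on unsolvable equations. Let
$$\zeta=(1+\mathrm i)(a-\mathrm ib)=2x_3+x_1^2-x_2^2+\mathrm i(x_1^2+x_2^2),\qquad h=\operatorname{Re}\,e^{\lambda(\mathrm i\zeta-\zeta^2)}.$$
The function $h$ is harmonic in $(a,b)$. The exponential has modulus $e^{-\lambda\phi}$, where
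$$\phi=\operatorname{Im}\zeta-(\operatorname{Im}\zeta)^2+(\operatorname{Re}\zeta)^2.$$
On the closure of $B$, $\phi$ is nonnegative and vanishes only at $x=0$.

Define $w$ by (6), and set $W=\lambda^{-4}\chi(x/\tau)\,w$. For absolute constants $c,C>0$ and large $\lambda$,
$$\|W\|_{C^2}\le C/\lambda,\qquad\|W_1\|\ge c\lambda^{-7/2},\qquad\|L_iW\|\le Ce^{-c\lambda}. \tag{8}$$
The first bound holds because each derivative of $h$ costs at most a factor $O(\lambda)$. For the second, take $x=(0,\lambda^{-1/2},1/(2\lambda))$. There $\zeta=\mathrm i/\lambda$ and $h_a=-(1+o(1))\lambda/e$. For the third, (7) shows that only terms containing a derivative of the cutoff remain. On their support, $\phi$ is bounded away from zero.

**Matching the observational density locally.** For large $\lambda$, the maps $S^\pm=T^0\pm W$ are diffeomorphisms of $\mathbb R^3$, being compactly supported $C^1$-small perturbations of one. They agree with $T^0$ outside a compact subset of $B$, so both map $B$ onto $B'=T^0(B)\subset\{|u|<2\tau\}$. Define $d$ by
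$$\big(1+d(S^-(x))\big)\det DS^-(x)=\det DS^+(x). \tag{9}$$
Then $d$ is smooth, has compact support in $B'$, and satisfies $\|d\|_{C^1}=O(1/\lambda)$.

Adding $d$ to the noise density would disturb its bivariate marginals. We therefore use several copies whose contributions cancel.

**The two models.** Let $V=\{\frac14,\frac12,\frac34\}^3$. On the three grid values, in this order, define $s_0=(1,-1,0)$ and $t_0=(1,1,-2)$. For $v\in V$, put
$$s(v)=\prod_js_0(v_j),\qquad t(v)=\prod_jt_0(v_j).$$
Call $v$ *active* if $s(v)\ne0$. At the eight active points, $s(v)=\pm1$ and $t(v)=1$. Define $G$ by $G_1=x_1$, $G_2=x_2$ and
$$G_3=x_3+\sum_{v\text{ active}}\chi\Big(\frac{x-v}{2\tau}\Big)\big((x_1-v_1)^2-(x_2-v_2)^2\big).$$
Since $\partial_3G_3=1+O(\tau)$, we can fix $\tau$ so that $\partial_3G_3\ge1/2$. On each active box $v+B$ we have $G(x)=v+T^0(x-v)$. Now set
$$T^\pm(x)=G(x)\pm\sum_{v\in V}s(v)W(x-v),\qquad\rho^\pm(u)=1+\sum_{v\in V}\frac{t(v)\mp s(v)}2\,d(u-v).$$

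**Regularity.** Every map $(x_I,G_{-I})$ is a triangular diffeomorphism equal to the identity near the boundary of the cube. By (8), $T^\pm$ therefore satisfy (A1) and (3) for large $\lambda$, with uniform bounds.

The entries of $s_0$ sum to zero, and so do those of $t_0$. Integrating $\rho^\pm$ over any one coordinate thus gives the constant one. Also $\|\rho^\pm-1\|_{C^1}=O(1/\lambda)$. Hence $\rho^\pm$ are densities with uniform bivariate marginals, and both models lie in $\mathcal M(3,\Lambda_0)$ for an absolute $\Lambda_0$.

**Observational data.** The sets $v+B'$ are disjoint. On an active box, up to translation, one model has the map $S^+$ and noise density $1$. The other has the map $S^-$ and noise density $1+d$. Their observational densities agree by (9).

Outside the active boxes, $T^+=T^-=G$, and $G(x)$ avoids every active set $v+B'$. There $\rho^+(G(x))=\rho^-(G(x))$. Thus $q^+_\emptyset=q^-_\emptyset$ everywhere.

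**Single-variable experiments.** The bivariate marginals are uniform, so $q^\pm_{\{i\}}=m_i(T^\pm)$. Equations (5) and (8) give
$$\|q^+_{\{i\}}-q^-_{\{i\}}\|\le2Ce^{-c\lambda},\qquad\|T^+-T^-\|\ge2c\lambda^{-7/2}.$$
Choosing $c_0<c$ completes the proof. ∎

### A.2 Proof of Theorem 3.5

Contractivity gives (A1) on $\mathbb R^n$, with $T$ and $Y=T^{-1}$ both Lipschitz. Equation (2) and the differential form of (4) remain valid. Put $b_j(x)=\partial_jY_j(T(x))$ and $v=\Theta T$. The entries of $v$ are the conditional z-scores of the noise; Schkoda and Janzing (2025) apply the same transformation to observed outliers in linear cyclic models. With $\varphi$ the standard normal density, (4) reads
$$\frac{\varphi(v_j)}{b_j}=\frac{q_\emptyset}{q_{\{j\}}}=\frac{\varphi(v'_j)}{b'_j}. \tag{10}$$

**Bounds on $b_j$.** Let $J=(\partial_kf_j)_{j,k}$ and $y=(\mathrm{Id}-J)^{-1}e_j$, so that $b_j=y_j\,\partial_uf_j$. For $k\ne j$ we have $|y_k|\le\kappa|y|$. Hence $|y|=|y_j|$ and $|y_j-1|\le\kappa|y_j|$. It follows that $b_j\in[1/M,M]$ with $M=2\alpha/(1-\kappa)$. Since second derivatives are bounded, all $b_j$ are Lipschitz with some finite constant $L$.

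**The precision matrices agree.** By (10), $|v_j^2-v_j'^2|\le4\log M$. Along each $x_j$-line, both $v_j$ and $v_j'$ increase with slope at least $1/\alpha-\theta_0\alpha>0$. If they have opposite signs at a point, moving to the zero of either one bounds the absolute value of the other by $2\sqrt{\log M}$. In all cases,
$$|v_j-v_j'|\le D:=4\sqrt{\log M}.$$
The determinants in (2) are bounded above and below, so $v^\top\Theta^{-1}v-v'^\top\Theta'^{-1}v'$ is bounded. Since $v-v'$ is bounded and $v$ ranges over $\mathbb R^n$, this forces $\Theta=\Theta'$. Consequently $T-T'$ and $\eta=Y-Y'$ are bounded.

**An equation for $\eta$.** Fix $u$, and write
$$x=Y(u),\quad x'=Y'(u),\quad s=\Theta u,\quad z=T(x')-u,\quad\xi=\Theta z.$$
Then $v'(x')=s$ and $v(x')=s+\xi$, so $|\xi|\le D$. By (10) and the mean value theorem,
$$b'_j(x')-b_j(x')=\beta_j\,\xi_j(s_j+\xi_j/2)\qquad\text{for some }\beta_j\in[1/M,M].$$
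Comparing $x_k=f_k(x_{-k},u_k)$ with $x'_k=f_k(x'_{-k},u_k+z_k)$ gives $z_k=-\ell_k(\eta_k-g_k)$, where $\ell_k\in[1/\alpha,\alpha]$ and $|g_k|\le\kappa|\eta|$. In particular, $|z|\le2\alpha|\eta|$. With $\gamma=(1-\kappa)/4$, we obtain
$$\xi_j=-\ell_j(\eta_j-\tilde g_j),\qquad|\tilde g_j|\le(\kappa+2\alpha^2\theta_0)|\eta|\le(\kappa+\gamma)|\eta|.$$
Since $\partial_j\eta_j=b_j(x)-b_j'(x')$, it follows that
$$|\partial_j\eta_j-\mu_j(\eta_j-\tilde g_j)|\le L|\eta|,\qquad\mu_j=\beta_j\ell_j(s_j+\xi_j/2).$$
Put $P=\alpha M$ and choose $R\ge\max(D,2PL/\gamma)$. There are two regimes.

* If $|s_j|\ge R$, then $\mu_j$ has the sign of $s_j$, $|\mu_j|\ge R/(2P)$, and $|\partial_j\eta_j-\mu_j\eta_j|\le(1-2\gamma)|\mu_j||\eta|$.
* If $|s_j|\le R$, then $|\partial_j\eta_j|\le5PR|\eta|$.

**A maximum principle.** Define the bounded weight
$$\Psi(u)=20PR\sum_k\max(-R,\min(s_k,R)),$$
and let $m=\sup e^{-\Psi}|\eta|<\infty$. Along a $u_j$-line, $s_j$ increases at unit speed. Note that $\theta_0=\gamma/(40P^2)$. Almost everywhere on the line, we therefore have $|\partial_j\Psi|\le\gamma R/(2P)$ when $|s_j|>R$, and $\partial_j\Psi\ge10PR$ when $|s_j|<R$.

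Set $\psi=e^{-\Psi}\eta_j$. Let $A=\partial_j\Psi-\mu_j$ when $|s_j|>R$, and $A=\partial_j\Psi$ when $|s_j|<R$. Using $1-2\gamma\le(1-\gamma)^2$, both regimes give
$$|\partial_j\psi+A\psi|\le(1-\gamma)|A|\,m$$
almost everywhere. Moreover, $A$ is positive for $s_j<R$, negative for $s_j>R$, and bounded away from zero.

Suppose $|\psi|>(1-\gamma)m$ at some point. If $s_j\le R$ there, the excess $|\psi|-(1-\gamma)m$ grows exponentially as $u_j$ decreases. If $s_j>R$, it grows exponentially as $u_j$ increases. Both cases contradict $|\psi|\le m$.

Taking the supremum over all lines and all $j$ gives $m\le(1-\gamma)m$. Hence $m=0$, so $Y=Y'$ and the mechanisms agree. ∎
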